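# Privacy of Federated Learning Over the Air: Scaling Up Without a Central Limit Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated learning, the server sees only a noisy superposition of the gradients of $N$ clients. Zhu, Das, Xie, Pappas and Yang bound the information that this superposition carries about any one client by $\mathcal O(1/N)$. Their proof rests on the entropic Berry–Esseen theorem, which requires a long Fourier-analytic argument. We give a short proof from textbook information inequalities, based on two observations. (1) One hidden client: the entropy of a sum grows by a bounded amount when the number of summands doubles, so some client leaks only $\mathcal O(1/N)$. (2) Comparison: an additive mask that hides one input of finite entropy hides every input with a finite fourth moment. The proof covers heterogeneous clients and every noise level, including zero. We state explicitly the regularity conditions on which the original argument relies, and show that they cannot simply be dropped.

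## I. Introduction

When clients upload their gradients as analog signals, the wireless channel adds them together. Each gradient is then masked by all the others, and the mask should improve as the system grows. The main privacy result of Zhu et al. [1, Theorem 1] quantifies this for independent clients with different distributions. That theorem is the subject of this paper. The convergence results of [1] are independent of it and are not discussed here.

The argument in [1] follows Elkordy et al. [2], who treated identically distributed clients under secure aggregation. It writes the leakage as a difference of two entropies and compares each with the entropy of a Gaussian. The comparison must be accurate to $\mathcal O(1/N)$, and this accuracy is imported from Bobkov, Chistyakov and Götze [3, Theorem 1.2]. Their proof takes twelve sections, with quantile decompositions of densities, bounds on characteristic functions and Edgeworth approximations. The recent leakage analysis in [4] invokes the same theorem. Shorter proofs of the entropic rate $1/N$ are known [5], [6], but they assume identical distributions and a Poincaré inequality, which forces exponential tails.

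The leakage, however, measures only how much a sum changes when it is shifted. This suggests a question: *does one need to know that the aggregate is nearly Gaussian in order to show that it hides each client?* We show that one does not.

Several of our ingredients have a history. Viewing entropy increments as mutual informations goes back to Kaimanovich and Vershik [7]. Erschler and Karlsson [8] and Benjamini et al. [9] used a small increment to show that a random walk is nearly invariant under its own steps. Gournay [10, Proposition 3.1] gives a converse for finitely supported walks. Our passage from a set of shifts of positive measure to all shifts is a quantitative form of an idea of Steinhaus [11]. Our passage from Hellinger distance to relative entropy adapts the bounded-likelihood-ratio inequality of Birgé and Massart [12] and Yang and Barron [13]. We have not found the resulting comparison inequality, Lemma 1, in the literature.

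This paper makes three contributions.

- We prove the leakage bound of [1] without normal approximation or Fourier analysis. The complete proof is in Appendices A–C.
- We remove the independence of gradient entries in two cases: identically distributed clients, and continuous fading such as Rayleigh fading. In the second case the gradients may be discrete.
- We show by example why the conditions left implicit in [1] are needed.

*Notations:* Logarithms are natural, $[N]=\{1,\dots,N\}$, $|x|$ is the Euclidean norm and $\mathrm{vol}$ is Lebesgue measure. We write $h$ for differential entropy, $\mathrm{KL}$ for relative entropy, and $H(p,q)=\|\sqrt p-\sqrt q\|_{L^2}$ for Hellinger distance. The translate $p(\cdot-x)$ of a density $p$ is $p_x$. The entropic distance to normality is $D(X)=h(Z)-h(X)$, where $Z$ is Gaussian with the covariance of $X$. For statements in $\mathbb R^r$, the symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $r$.

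## II. System Model

### A. Setting

We use the model of [1], with $N\ge2$ clients. Fix a communication round and condition on the aggregates received in earlier rounds. Client $n$ holds a local gradient $G_n\in\mathbb R^d$, written $\nabla\widetilde f_n(\boldsymbol w_t)$ in [1]. The server receives

$$
g=\frac1N\Big(\sum_{n=1}^N c_nG_n+\xi\Big). \tag{1}
$$

The fading gains $c_n$ are identically distributed, and $\xi\sim\mathcal N(0,\sigma_z^2I_d)$ with $\sigma_z\ge0$. As in [1], the gradients, the gains and the noise are mutually independent under this conditioning. The gradients may have different laws.

### B. Performance Metric

The leakage in the round is

$$
I_N=\max_{j\in[N]}I(G_j;g). \tag{2}
$$

Our bounds hold for each client and each history satisfying the assumptions. Averaging over histories gives the same bounds for the conditional mutual information $I_N^{(t)}$ of [1].

## III. Analysis

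This section states the results and explains how they fit together. All proofs are in the Appendix.

### A. Mutual Information

The proof in [1] identifies each faded gradient with a subvector of dimension $d^*$, whose entries are taken to be independent after centering and sign flips. We record this as follows.

**Assumption 1 (Signal model).** *There is a $d\times d^*$ matrix $B$ of full column rank such that, for every $n$,*

$$
c_nG_n-\mathbb E[c_nG_n]=Bs_n . \tag{3}
$$

*The entries $s_{n,i}$ of $s_n$ are independent, with variances $\sigma_{n,i}^2\in(0,\infty)$.*

The theorem that [1] cites from [3] states that independent centered variables with $D(X_k)\le D_0$ satisfy

$$
D\Big(\sum_k X_k\Big)\le C(D_0)\,\frac{\sum_k\mathbb EX_k^4}{\big(\sum_k\mathbb EX_k^2\big)^2}.
$$

The constant in [1] therefore depends on a uniform entropy bound as well as on the fourth moments. We make both dependences explicit. We will not use the theorem of [3].

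**Assumption 2 (Uniform regularity).** *There are $D_0\ge0$ and $\kappa\ge1$ such that, for all $n,j\in[N]$ and $i\in[d^*]$,*

$$
D(s_{n,i})\le D_0,\qquad 
\mathbb E s_{n,i}^4\le\kappa\Big(\frac1{N-1}\sum_{k\ne j}\sigma_{k,i}^2\Big)^2 . \tag{4}
$$

The second condition holds, for example, if the fourth moments are bounded above and the variances are bounded away from zero.

**Theorem 1.** *Under Assumptions 1 and 2, for every $N\ge2$ and $\sigma_z\ge0$,*

$$
I_N\le\frac{C\,d^*}{N-1},\qquad C=C_0\,\kappa^2e^{6D_0}, \tag{5}
$$

*where $C_0$ is an absolute constant. In particular, the bound of [1, Theorem 1] holds:*

$$
I_N\le\frac{C\,d^*}{N-1}+\frac12\sum_{i=1}^{d^*}\log\frac{\sum_{n=1}^{N}\sigma_{n,i}^2+\sigma_z^2}{\sum_{n=1}^{N-1}\sigma_{n,i}^2+\sigma_z^2}. \tag{6}
$$

*Proof:* See Appendix A.

A pigeonhole argument easily finds *some* client that is well hidden. With heterogeneous data, that client may not be the one we want to protect. The next lemma transfers the protection.

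**Lemma 1 (Comparison).** *Let $W$ be a random vector in $\mathbb R^r$ with a density, and let $V$ and $X$ each be independent of $W$. Suppose that $\mathbb E|X|^4<\infty$, $\mathbb E|V|^2\le1$ and $h(V)\ge-L$, where $L\ge0$. Then*

$$
I(X;X+W)\lesssim e^{5L}\,\big(1+\mathbb E|X|^4\big)\,I(V;V+W).
$$

*Proof:* See Appendix B.

The mask $W$ is arbitrary here, which is why no normal approximation is needed. Taking $W$ to be a partial sum gives the following bound.

**Lemma 2.** *Let $m\ge1$ and $L\ge0$. Let $X_1,\dots,X_{m+1}$ be independent random vectors in $\mathbb R^r$ with $\mathbb E|X_k|^4\le1$ for all $k$, and $h(X_k)\ge-L$ for $k\le m$. Then*

$$
I(X_{m+1};X_1+\dots+X_{m+1})\lesssim\frac{e^{6L}}m .
$$

*Proof:* See Appendix C.

Theorem 1 follows by applying Lemma 2 to each entry.

**Remark 1.** *The constant in [1] is unspecified. The route through [3] makes it linear in $\kappa$, whereas ours is quadratic and also absorbs the logarithmic term. We bypass the entropic Berry–Esseen theorem and do not reprove it.*

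### B. Effects of Scaling Up

The same method shows that a large population protects its members in settings beyond Theorem 1.

*1) Identically distributed clients:* Here all clients leak equally, so the pigeonhole step is the whole proof.

**Corollary 1.** *Suppose that (3) holds with identically distributed vectors $s_n$ of finite nonsingular covariance, and that $D(s_1)<\infty$. Then, with no fourth moment and no independence between entries,*

$$
I_N\le\frac{2D(s_1)+d^*\log2}{N-1}.
$$

*Proof:* See Appendix D.

*2) Continuous fading:* Gradients computed from finite datasets can be discrete, and a common gain couples their entries. In this case the channel itself supplies the entropy, and Assumptions 1 and 2 are not needed.

**Corollary 2.** *Suppose that $\sigma_z>0$, $\mathbb Ec_1^4<\infty$ and $h(c_1)>-\infty$. Let all gradients lie in a common subspace $U$ of dimension $r\ge1$, with*

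$$
\mathbb E|G_n|^4\le b,\qquad \mathbb E\langle u,G_n\rangle^2\ge\beta>0
$$

*for every $n$ and every unit vector $u\in U$. Then $I_N\le C'/N$, where $C'$ depends only on $r,b,\beta,\sigma_z$ and the law of $c_1$.*

*Proof:* See Appendix E.

This covers the Rayleigh and Nakagami channels used in the experiments of [1].

### C. Are the Assumptions Necessary?

If the constant in (6) may depend on $N$, the inequality says only that $I_N$ is finite. For $\sigma_z>0$ this needs neither assumption, because data processing and the Gaussian maximum-entropy bound give

$$
I(G_j;g)\le I(c_jG_j;c_jG_j+\xi)\le\frac{\mathbb E|c_jG_j|^2}{2\sigma_z^2}. \tag{7}
$$

The content of the theorem, as used in [1, Section III-C], is that the constant is independent of $N$. Finite fourth moments and equal ranks alone do not ensure this. In each example below, $c_n\equiv1$, $\sigma_z$ is fixed, and the right side of (6) is $\mathcal O(1/N)$ for any fixed $C$.

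*1) The entropy bound:* Let $d=1$. Take $G_1$ uniform on $\{0,\frac12\}$ and the other gradients uniform on $\{-1,1\}$. The moment condition in (4) holds with $\kappa=256$. The server can compute $\cos(2\pi Ng)=\cos(2\pi(G_1+\xi))$, whose conditional mean is $\pm e^{-2\pi^2\sigma_z^2}$ according to the value of $G_1$. The joint law of this statistic and $G_1$ does not depend on $N$, so $I_N$ stays bounded away from zero.

*2) The moment bound for each client:* Let $d=1$ and let all gradients be Gaussian, with variance $\sqrt N$ for client 1 and variance $1$ for the others. Then $D_0=0$ and the average fourth moment is bounded, yet $I_N\sim1/(2\sqrt N)$.

*3) The common matrix $B$:* Let $G_1=(Z_1,Z_1)$ and $G_n=(Z_n,0)$ for $n\ge2$, with independent standard Gaussians $Z_n$. All covariance matrices have rank one. The second entry of $Ng$ is $Z_1$ plus noise, so $I_N$ does not tend to zero.

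## IV. Conclusion

The $\mathcal O(1/N)$ leakage of over-the-air aggregation does not require a central limit theorem. Slow entropy growth produces one well-hidden client, and a comparison inequality extends the protection to every other client. This proves the privacy bound of [1] from textbook inequalities. The method also handles discrete gradients with dependent entries under continuous fading. In that extension our constant grows rapidly with the dimension, and we have not determined its correct order.

## V. Appendix

We use the following standard facts [14], [15].

- **(F1) Data processing.** Mutual information and relative entropy do not increase under processing. In particular, $I(X;X+W+W')\le I(X;X+W)$ for independent $X,W,W'$. Applied to the indicator of a set $A$, data processing gives $\mathrm{KL}(\nu\|\gamma)\ge\nu(A)\log\frac1{\gamma(A)}-\log2$.
- **(F2) Variational formula.** If $W$ has density $p$ and is independent of $X$, then $I(X;X+W)=\min_Q\mathbb E\,\mathrm{KL}(p_X\|Q)$. The minimum is attained at the density of $X+W$. It equals $h(X+W)-h(W)$ when these entropies are finite.
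- **(F3) Hellinger distance.** We have $H^2\le\mathrm{KL}$, and both $H^2$ and $\mathrm{KL}$ are convex in their second argument.
- **(F4) Entropy of sums.** The Gaussian maximizes entropy for a given covariance. Independent vectors in $\mathbb R^r$ with finite entropies and second moments satisfy the entropy power inequality $e^{2h(X+Y)/r}\ge e^{2h(X)/r}+e^{2h(Y)/r}$.

### A. Proof of Theorem 1

Fix a client $j$. By (1) and (3), $G_j\to s_j\to\sum_ns_n\to g$ is a Markov chain. Since the entries are independent,

$$
I(G_j;g)\le\sum_{i=1}^{d^*}I\Big(s_{j,i};\sum_ns_{n,i}\Big).
$$

Fix $i$, and rescale the $i$-th entries by a common factor so that $\max_n\mathbb Es_{n,i}^4=1$. The variances $\sigma_{n,i}^2$ with $n\ne j$ are then at most $1$, and by (4) their average is at least $1/\sqrt\kappa$. Hence $m\ge(N-1)/(2\sqrt\kappa)$ of them are at least $1/(2\sqrt\kappa)$. For these $m$ clients,

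$$
h(s_{n,i})\ge\tfrac12\log(2\pi e\,\sigma_{n,i}^2)-D_0\ge-L,\qquad L:=D_0+\tfrac14\log\kappa .
$$

By (F1), we may remove from the sum all clients except these and $j$. Lemma 2 with $r=1$ gives

$$
I\Big(s_{j,i};\sum_ns_{n,i}\Big)\lesssim\frac{e^{6L}}m\le\frac{2\kappa^2e^{6D_0}}{N-1}.
$$

Summing over $i$ proves (5). The logarithms in (6) are nonnegative, so (6) follows. ∎

### B. Proof of Lemma 1

Let $p$ and $q$ be the densities of $W$ and $V+W$. Put $\delta=I(V;V+W)=\mathbb E\,\mathrm{KL}(p_V\|q)$, which we may assume is finite. Let $T$ have the standard Gaussian law $\gamma$ on $\mathbb R^r$.

*Step 1: Many shifts are hidden.* Define

$$
A=\{a:\ |a|\le2,\ \ \mathrm{KL}(p_a\|q)\le4\delta\}.
$$

Two applications of Markov's inequality give $\mathbb P(V\in A)\ge\frac12$. Also,

$$
\mathrm{KL}(P_V\|\gamma)=-h(V)+\tfrac r2\log2\pi+\tfrac12\mathbb E|V|^2\le L+2r.
$$

Therefore (F1) yields

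$$
\mathrm{vol}(A)\ge\gamma(A)\gtrsim e^{-2L}. \tag{8}
$$

*Step 2: All shifts are hidden in Hellinger distance.* Let $\rho(x)=H(p_x,q)$ and $\varepsilon=2\sqrt\delta$. The function $\rho$ is continuous, because translation is continuous in $L^2$. By (F3), $\rho\le\varepsilon$ on $A$. Fix $a_0\in A$. For all $a\in A$ and $y\in\mathbb R^r$, the triangle inequality and translation invariance give

$$
|\rho(y-a_0+a)-\rho(y)|\le H(p_a,p_{a_0})\le2\varepsilon. \tag{9}
$$

Given $x$, let $J$ be the set of points within distance $2$ of the segment $[0,x-a_0]$. Its volume is at most $4^{r-1}(|x|+6)$.

Every level $\tau$ between $\rho(a_0)$ and $\rho(x)$ equals $\rho(y)$ for some $y$ on the segment $[a_0,x]$. By (9), $|\rho-\tau|\le2\varepsilon$ on the set $y-a_0+A\subseteq J$. Integrating over $\tau$,

$$
\mathrm{vol}(A)\,|\rho(x)-\rho(a_0)|\le\int_{\mathbb R}\mathrm{vol}\{z\in J:|\rho(z)-\tau|\le2\varepsilon\}\,d\tau=4\varepsilon\,\mathrm{vol}(J).
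$$

Together with (8), this gives

$$
\rho(x)^2\lesssim e^{4L}\delta\,(1+|x|^2). \tag{10}
$$

*Step 3: Return to relative entropy.* Let $Q=\mathbb E\,q_T$, which is an everywhere positive density. Fix $x$, and set

$$
\lambda=\gamma(x-A),\qquad R=\mathbb E[\,q_T\mid x-T\in A\,].
$$

Then $Q\ge\lambda R$. Convexity, translation invariance and (10) give

$$
\mathrm{KL}(p_x\|R)\le4\delta,\qquad H^2(p_x,Q)\le\mathbb E\,\rho(x-T)^2\lesssim e^{4L}\delta\,(1+|x|^2). \tag{11}
$$

Since $\lambda\ge(2\pi)^{-r/2}e^{-(|x|+2)^2/2}\,\mathrm{vol}(A)$, we also have $\log(1/\lambda)\lesssim(1+L)(1+|x|^2)$.

Let $\phi(u,w)=u\log(u/w)-u+w\ge0$. For $u,v\ge0$ and $w>0$ with $w\ge\lambda v$, we claim that

$$
\phi(u,w)\le\phi(u,v)+\Big(9+4\log\frac1\lambda\Big)(\sqrt u-\sqrt w)^2. \tag{12}
$$

If $u\le4w$, then $\log t\le t-1$ gives $\phi(u,w)\le(u-w)^2/w\le9(\sqrt u-\sqrt w)^2$. If $u>4w$, then $u\le4(\sqrt u-\sqrt w)^2$. In that case either $v=0$ and $\phi(u,v)=\infty$, or

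$$
\phi(u,w)-\phi(u,v)=u\log\frac vw+w-v\le u\Big(\log\frac1\lambda+1\Big).
$$

This proves (12).

Integrate (12) with $(u,v,w)=(p_x,R,Q)$ and use (11):

$$
\mathrm{KL}(p_x\|Q)\le4\delta+\Big(9+4\log\frac1\lambda\Big)H^2(p_x,Q)\lesssim e^{5L}\delta\,(1+|x|^4).
$$

The density $Q$ does not depend on $x$. Averaging over the law of $X$ and applying (F2) proves the lemma. ∎

### C. Proof of Lemma 2

Let $S_k=X_1+\dots+X_k$ and $\ell=\lceil m/2\rceil$. Each $h(S_k)$ is finite, since it is at least $h(X_1)$ and $S_k$ has a finite second moment. By (F4),

$$
h(S_{m+1})\le\tfrac r2\log\big(2\pi e(m+1)\big),\qquad h(S_\ell)\ge\tfrac r2\log\ell-L.
$$

Because $m+1\le3\ell$, (F2) gives

$$
\sum_{k=\ell+1}^{m+1}I(X_k;S_k)=h(S_{m+1})-h(S_\ell)\le L+2r. \tag{13}
$$

The sum has more than $m/2$ terms, so one of them satisfies $I(X_k;S_k)\le2(L+2r)/m$. If $k=m+1$, we are done. Otherwise, apply (F1), and then Lemma 1 with $W=S_{k-1}$ and $V=X_k$:

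$$
I(X_{m+1};S_{m+1})\le I(X_{m+1};X_{m+1}+S_{k-1})\lesssim e^{5L}I(X_k;S_k)\lesssim\frac{e^{6L}}m. \qquad ∎
$$

### D. Proof of Corollary 1

Let $S_k=s_1+\dots+s_k$ and $\ell=\lceil N/2\rceil$. By (F1) and symmetry, $I_N\le I(s_k;S_N)\le I(s_k;S_k)$ for every $k$. Summing over $\ell<k\le N$ and using (F4),

$$
(N-\ell)\,I_N\le h(S_N)-h(S_\ell)\le D(s_1)+\frac{d^*}2\log\frac N\ell .
$$

The claim follows from $N/\ell\le2$ and $N-\ell\ge(N-1)/2$. ∎

### E. Proof of Corollary 2

Identify $U$ with $\mathbb R^r$ and put $\theta=\beta^2/(8b)$. For a unit vector $u$, the Paley–Zygmund inequality gives $\mathbb P(\langle u,G_n\rangle^2\ge\beta/2)\ge2\theta$. Markov's inequality then gives

$$
\mathbb P\big(\langle u,G_n\rangle^2\ge\beta/2,\ \ |G_n|^4\le b/\theta\big)\ge\theta. \tag{14}
$$

Fix $j$, and form $K=\lfloor(N-1)/r\rfloor$ disjoint groups of $r$ other clients. Let $M$ be the matrix whose columns are the gradients of a group. Call the group *good* if every column has norm at most $(b/\theta)^{1/4}$ and $|\det M|\ge(\beta/2)^{r/2}$.

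Expose the columns one at a time, applying (14) with $u$ orthogonal to the earlier columns. This shows that each group is good with probability at least $\theta^r$. The groups are independent, so the number $m$ of good groups stochastically dominates a $\mathrm{Binomial}(K,\theta^r)$ variable.

Now condition on $(G_n)_{n\ne j}$. These gradients are independent of $G_j$, so the conditional mutual information is at least $I(G_j;g)$. A good group contributes $M\mathbf c$ to $Ng$, where $\mathbf c$ is its vector of gains. This contribution has a bounded fourth moment, and its entropy $r\,h(c_1)+\log|\det M|$ is bounded below.

If $m\ge1$, rescale by a common constant and apply (F1) and Lemma 2 with $X_{m+1}=c_jG_j$. If $m=0$, use (7). In both cases the conditional leakage is at most $C''/(m+1)$, where $C''$ depends only on the listed parameters. Hence

$$
I(G_j;g)\le C''\,\mathbb E\frac1{m+1}\le\frac{C''}{(K+1)\theta^r}\le\frac{C''r}{\theta^rN}. \qquad ∎
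$$

## References

[1] J. Zhu, B. Das, Y. Xie, N. Pappas, and H. H. Yang, "Rethinking federated learning over the air: The blessing of scaling up," arXiv:2508.17697, 2025.

[2] A. R. Elkordy, J. Zhang, Y. H. Ezzeldin, K. Psounis, and S. Avestimehr, "How much privacy does federated learning with secure aggregation guarantee?" *Proc. Privacy Enhancing Technologies*, 2023. arXiv:2208.02304.

[3] S. G. Bobkov, G. P. Chistyakov, and F. Götze, "Berry–Esseen bounds in the entropic central limit theorem," *Probab. Theory Related Fields*, vol. 159, pp. 435–478, 2014. arXiv:1105.4119.

[4] S. Zhang, J. Guo, and H. Huang, "FedAttr: Towards privacy-preserving client-level attribution in federated LLM fine-tuning," arXiv:2605.06596, 2026.

[5] O. Johnson and A. Barron, "Fisher information inequalities and the central limit theorem," *Probab. Theory Related Fields*, vol. 129, pp. 391–409, 2004.

[6] T. Maitre, "A dimension-free bound for the entropic central limit theorem," arXiv:2612.22618, 2026.

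[7] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, vol. 11, pp. 457–490, 1983.

[8] A. Erschler and A. Karlsson, "Homomorphisms to $\mathbb R$ constructed from random walks," *Ann. Inst. Fourier*, vol. 60, pp. 2095–2113, 2010.

[9] I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin, "Disorder, entropy and harmonic functions," *Ann. Probab.*, vol. 43, pp. 2332–2373, 2015.

[10] A. Gournay, "Entropy, isoperimetry and the total variation profile of random walks," arXiv:2610.16834, 2026.

[11] H. Steinhaus, "Sur les distances des points dans les ensembles de mesure positive," *Fund. Math.*, vol. 1, pp. 93–104, 1920.

[12] L. Birgé and P. Massart, "Minimum contrast estimators on sieves: Exponential bounds and rates of convergence," *Bernoulli*, vol. 4, pp. 329–375, 1998.

[13] Y. Yang and A. R. Barron, "An asymptotic property of model selection criteria," *IEEE Trans. Inf. Theory*, vol. 44, pp. 95–116, 1998.

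[14] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[15] Y. Polyanskiy and Y. Wu, *Information Theory: From Coding to Learning*. Cambridge University Press, 2025.
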